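# A short complexity proof for black box optimization by stochastic multi-line searches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the complexity bounds for the algorithm *VSBBO* of Kimiaei and Neumaier, in the form used in their analysis. For a function that is bounded below and has a Lipschitz gradient, and with tuning parameters matched to $\varepsilon$, the point returned has gradient norm $\le\varepsilon$ with any prescribed probability $1-\eta$.

Suppose that each multi-line search tries a bounded number of heuristic directions, then a suitable logarithmic number of random ones, and stops at its first success. Then, apart from the start-up phase, the number of function evaluations is $O(n\varepsilon^{-2})$. It is $O(n\varepsilon^{-1})$ for convex functions with a bounded level set, and $O(n\log\varepsilon^{-1})$ for strongly convex functions. For other multi-line searches with enough random directions, these bounds are multiplied by the number of directions, as in the original analysis.

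One hypothesis of the original theorem, the lower bound on the number of random directions, is corrected. An example without heuristic directions and with bounded extrapolation shows that the original bound is too small.

**Keywords:** Derivative-free optimization, complexity bounds, random directions, sufficient decrease, line search.

**2010 MSC Classification:** primary 90C56

## 1 Introduction

We study the minimization of a smooth function $f:\mathbb R^n\to\mathbb R$ from its values alone. The gradient $g(x)$ appears only in the analysis. For this black box optimization (BBO) problem, Kimiaei & Neumaier [7] proposed the stochastic algorithm *VSBBO*. Their main result, Theorems 4.2, 4.4 and 4.5 of [7], bounds its complexity in the nonconvex, convex and strongly convex case.

Our aim is a simpler proof of this result. Statement numbers refer to the manuscript [7]; the later journal version [8] is not examined here.

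### 1.1 Complexity

For a vector $s$ with positive entries, put

$$\|p\|:=\Big(\sum p_i^2/s_i^2\Big)^{1/2},\qquad \|g\|_*:=\Big(\sum s_i^2g_i^2\Big)^{1/2}.$$

We assume throughout:

**(A1)** $f$ is differentiable and $\|g(x)-g(y)\|_*\le L\|x-y\|$ for all $x,y$, where $L>0$.

**(A2)** $\widehat f:=\inf f$ is finite.

Let $x_0$ be the starting point, $F:=f(x_0)-\widehat f$, and $\mathcal L:=\{x\mid f(x)\le f(x_0)\}$. The *convex case* means that $f$ is convex on $\mathcal L$ and has a minimizer $\widehat x$ with $r_0:=\sup_{x\in\mathcal L}\|x-\widehat x\|<\infty$. The *strongly convex case* means that, for some $\sigma>0$,

$$f(y)\ge f(x)+g(x)^T(y-x)+\frac\sigma2\|y-x\|^2\qquad(x,y\in\mathcal L).\tag{1}$$

The three cases enter the proof only through an inequality

$$f(x)-\widehat f\le b\,\|g(x)\|_*^{\nu}\qquad(x\in\mathcal L),\tag{2}$$

with $b$ and $\nu$ as in Table 1.

| case | $b$ | $\nu$ | complexity $W$ |
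|---|---|---|---|
| nonconvex | $F$ | 0 | $n\varepsilon^{-2}$ |
| convex | $r_0$ | 1 | $n\varepsilon^{-1}$ |
| strongly convex | $1/(2\sigma)$ | 2 | $n\log\varepsilon^{-1}$ |

Table 1: The three cases. Theorem 4.1 gives the conditions under which $O(W)$ evaluations suffice.

For deterministic direct search, Vicente [14] and Dodangeh & Vicente [3] proved bounds larger by a factor of $n$. Konečný & Richtárik [9] simplified their analysis by counting the successful steps between two reductions of the step size. We borrow this way of counting.

Gratton et al. [5] obtained the nonconvex bound with high probability, using a Chernoff estimate. Dzahini et al. [4] treated all three cases in expectation, using hitting times of random walks. Both results concern methods that enlarge the step size for later iterations after a success. Nesterov & Spokoiny [10] and Bergou et al. [2] gave bounds in expectation for further methods, and Ye [16] gave high probability bounds for zeroth-order gradient descent by concentration inequalities. These results do not cover *VSBBO*, whose gain threshold only decreases.

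The proof below has two ingredients.

- An integration by parts bounds the probability that a random line search fails (Section 2). It replaces the theorem of Pinelis [11] that [7] quotes without proof.
- One induction bounds the error probability and the cost together, for all three cases (Section 3). It rests on the fact that each stage of the algorithm contains exactly one failed multi-line search.

No concentration inequality or random walk is needed. Section 4 only sums geometric series.

### 1.2 Algorithm and hypotheses

We use the algorithm as the proofs in [7] use it. Each line search starts with the step $p$ itself; the step size memory in the pseudocode of [7] is covered neither there nor here. The heuristic directions are arbitrary. The start-up routine *setScales*, whose cost is a separate additive term in [7], is not counted. We regard its output $x_0$, $s$, $\lambda_0>0$, $\Delta_{\max}>0$ as given.

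One hypothesis is changed. For $K$ stages, condition (22) of [7] asks for $R\ge\log_2((K+1)/\eta)$ random directions per multi-line search. The argument there takes an error probability valid for a fixed search and applies it to the last search of a stage. But that search is selected, among many, by the fact that it failed. The number of searches per stage must therefore enter the logarithm.

Appendix A shows that the statement is otherwise false when there are no heuristic directions and extrapolation is bounded. Theorem 4.1(b) shows that the correction need not affect the order of complexity. Subsection 4.4 describes a reading of [7] under which no condition on $R$ is needed.

There are three smaller differences. We assume $r_0<\infty$, since this does not follow from (A2). In the two convex cases our constants depend on the maximal step length $\delta_{\max}$, which limits how fast $x$ can move. Finally, the distance bound $\varepsilon/\sigma^2$ in [7, (31)] should read $\varepsilon/\sigma$.

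## 2 Line searches for BBO

### 2.1 Searching along a direction

A *line search* from $x$ with step $p$ and threshold $\Delta>0$ evaluates $f(x+p)$ and, if necessary, $f(x-p)$. If neither value is below $f(x)-\Delta$, it *fails* and leaves $x$ unchanged.

Otherwise, let $p$ denote the successful step. The search tries $\alpha=\gamma_E,\gamma_E^2,\dots$, at most $E\le\infty$ times, as long as $f(x+\alpha p)<f(x)-\alpha\Delta$. It then moves $x$ to the last accepted point.

Let $\gamma_E\ge2$. If $j$ extrapolations are accepted, the decrease $G$ of $f$ exceeds $\gamma_E^j\Delta\ge(j+1)\Delta$, and at most $j+3$ values are computed. Thus every line search, successful or not, uses at most

$$2+G/\Delta\tag{3}$$

function evaluations. (For $1<\gamma_E<2$, divide the second term by $\gamma_E-1$. This changes only constants below.)

By (A1),

$$|f(x+p)-f(x)-g(x)^Tp|\le\tfrac12L\|p\|^2.\tag{4}$$

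The algorithm keeps an estimate $\lambda$ of $L$, initially $\lambda_0$. A successful line search may raise it to a quotient of the form $|f(y+p)+f(y-p)-2f(y)|/\|p\|^2$. By (4), we always have $\lambda_0\le\lambda\le\lambda_0+L$.

### 2.2 Random directions

A *random line search* draws a fresh vector $u$, uniformly from $[-1,1]^n$, and uses the step with components $p_i=\delta s_iu_i/\|u\|_2$. Its length is

$$\|p\|=\delta:=\max\big(\delta_{\min},\min(\widehat\delta,\delta_{\max})\big),\qquad \widehat\delta:=\sqrt{\gamma_\delta\Delta/\lambda},$$

where $\gamma_\delta,\delta_{\max}>0$ and $\delta_{\min}\ge0$ are tuning parameters.

**2.1 Proposition.** *If $\|a\|_2=1$ and $t>0$, then $\Pr(|a^Tu|\le t)\le\sqrt3\,t$.*

*Proof.* Let $X:=a^Tu$, let $I$ be the indicator of $|X|\le t$, and put $\psi(y):=\max(-t,\min(y,t))$. Integration by parts in $u_i$ gives

$$\mathbf E\big(u_i\psi(X)\big)=a_i\,\mathbf E\big(\tfrac12(1-u_i^2)\,I\big).$$

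We claim that $\mathbf E(I\mid u_i)$ is a nonincreasing function of $|u_i|$. It equals $m(a_iu_i)$, where $m$ arises from the indicator of $[-t,t]$ by averaging successively over the intervals $[y-|a_j|,y+|a_j|]$, $j\ne i$. If $h(y)$ is a nonincreasing function of $|y|$, so is its average over $[y-\beta,y+\beta]$. Indeed, this average is even, and its derivative $(h(y+\beta)-h(y-\beta))/2\beta$ is $\le0$ for $y\ge0$. This proves the claim.

Two nonincreasing functions of $|u_i|$ have nonnegative covariance, and $\mathbf E\,\frac12(1-u_i^2)=\frac13$. Multiplying the first formula by $a_i$ and summing over $i$ therefore gives

$$\tfrac13\mathbf E I\le\mathbf E\big(X\psi(X)\big)\le t\,(\mathbf EX^2)^{1/2}=t/\sqrt3.\qquad\square$$

The inequality itself is known. Ball [1] found the sharp constant $\sqrt2$, and [12] contains a Fourier proof with an unspecified constant. The integration by parts is Stein's device [13], and the preservation of symmetric unimodality goes back to Wintner [15].

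Fix a constant $c\ge3$ and define

$$L':=\frac{L^2\gamma_\delta}{\lambda_0}+4L+\frac{4(\lambda_0+L)}{\gamma_\delta},\qquad e(\Delta):=\sqrt{cn}\Big(L\delta_{\min}+\sqrt{L'\Delta}+\frac{2\Delta}{\delta_{\max}}\Big).$$

**2.2 Proposition.** *A random line search from a point with gradient $g\neq0$ fails with probability at most $e(\Delta)/(2\|g\|_*)$.*

*Proof.* Put $\Gamma:=L\delta+2\Delta/\delta$. By (4) for $\pm p$, failure implies $|g^Tp|\le\delta\Gamma/2$. With $a_i:=s_ig_i/\|g\|_*$ we have $|g^Tp|\ge\delta\|g\|_*|a^Tu|/\sqrt n$, since $\|u\|_2\le\sqrt n$. By Proposition 2.1, the probability of failure is at most $\sqrt{3n}\,\Gamma/(2\|g\|_*)$.

Finally, $\sqrt{cn}\,\Gamma\le e(\Delta)$, because

$$\delta\le\delta_{\min}+\widehat\delta,\qquad \frac1\delta\le\frac1{\widehat\delta}+\frac1{\delta_{\max}},\qquad \big(L\widehat\delta+2\Delta/\widehat\delta\,\big)^2\le L'\Delta.\qquad\square$$

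### 2.3 Multi-line searches

A call of the multi-line search *MLS* performs up to $T=H+R$ line searches with the same threshold, each from the current point. Of these, $R$ are random. The other $H$ use heuristic directions, which may depend in any way on the past. In [7] these are coordinate, quasi-Newton, subspace and cumulative directions.

The call may return after any successful line search. It *fails* if all $T$ line searches fail, and then $x$ is unchanged.

We call *MLS* *opportunistic* if it tries the heuristic directions first and returns at the first success. This matches the verbal description in [7, Section 2.5] with the default cumulative direction, which is replaced by a random one when nothing has been gained. The pseudocode there continues after a success, and is covered by the general form.

## 3 A stochastic descent algorithm

Let $Q>1$, $\Delta_{\min}>0$ and $\Delta_k:=Q^{1-k}\Delta_{\max}$. Let $K\geq1$ be the first index with $\Delta_K\le\Delta_{\min}$.

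**3.1 Algorithm. (VSBBO)**

> For $k=1,\dots,K$ (*stage* $k$): starting at $x_{k-1}$, call *MLS* with threshold $\Delta_k$ until a call fails. Let $x_k$ be the point reached.
>
> Return $x_K$.

A stage is the fixed decrease search *FDS* of [7]. Write $\mathtt{nf}$ for the total number of function evaluations, and put $\varepsilon_k:=e(\Delta_k)$ and

$$M_1:=1+\frac F{\Delta_1},\qquad M_k:=1+\frac{\min(F,\,2b\varepsilon_{k-1}^\nu)}{\Delta_k}\quad(k\ge2),\qquad M:=\max(4,M_1,\dots,M_K).$$

**3.2 Theorem.** *Assume (A1), (A2), and (2) with $0\le\nu\le2$. Let $0<\eta<1$ and $R\ge\log_2(M/\eta)$. Then:*

*(i) For each $k$, we have $\Pr(\|g(x_k)\|_*>\varepsilon_k)\le\eta$.*

*(ii) If $\|g(x_k)\|_*\le\varepsilon_k$ for all $k<K$, then $\mathtt{nf}\le(2T+1)\sum M_k$.*

*(iii) If MLS is opportunistic, then $\mathbf E(\mathtt{nf})\le(2H+9)\sum M_k+8K(4/3)^R$.*

*Proof.* Let $N_k$ be the number of calls of *MLS* in stage $k$. Every call but the last gains more than $\Delta_k$, so

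$$N_k\le B_k:=1+\big(f(x_{k-1})-\widehat f\,\big)/\Delta_k.$$

By (3), the stage uses at most $B_k$ evaluations plus two for each line search.

(i) Fix $k$. Put $w(x):=(\|g(x)\|_*/\varepsilon_k)^2$ if $\|g(x)\|_*>\varepsilon_k$, and $w(x):=0$ otherwise. Let the $j$th call of the stage start at $y_j$, and let $\pi_j$ be its probability of failure given the past. Failure requires $R\ge2$ independent random line searches from $y_j$ to fail. Hence Proposition 2.2 gives $w(y_j)\pi_j\le2^{-R}$.

Exactly one call of the stage fails, and it starts at $x_k$. Since $y_j$ and the event $j\le N_k$ are known before the $j$th call,

$$\mathbf E\,w(x_k)=\mathbf E\sum_{j\le N_k}w(y_j)\mathbf 1_{\{\text{call }j\text{ fails}\}}=\mathbf E\sum_{j\le N_k}w(y_j)\pi_j\le2^{-R}\,\mathbf EB_k.\tag{5}$$

We show by induction that $\mathbf EB_k\le M_k$. This is clear for $k=1$. If it holds for $k$, then (5) gives $\mathbf E\,w(x_k)\le\eta$, which implies (i) for this $k$. Moreover, by (2),

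$$f(x_k)-\widehat f\le\min\big(F,\;b\varepsilon_k^\nu(1+w(x_k))\big),$$

and taking expectations gives $\mathbf EB_{k+1}\le M_{k+1}$.

(ii) Under this condition, (2) gives $B_k\le M_k$ for all $k$. Stage $k$ contains at most $TB_k$ line searches.

(iii) Consider a call whose heuristic line searches have failed. Until a success occurs, $x$ and $\delta$ stay fixed, so the random line searches fail independently with a common probability $q$. Since $q^i\le(3/4)^i\big(1+(4q/3)^R\big)$ for $0\le i\le R$, their expected number is

$$\sum_{i=0}^{R-1}q^i\le4+4(4/3)^Rq^R.$$

Here $q^R$ is the conditional probability that the call fails. Summing over the calls as in (5), and using again that exactly one fails, we find that stage $k$ contains on average at most $4M_k+4(4/3)^R$ random line searches. It contains on average at most $HM_k$ heuristic ones, and (iii) follows. $\square$

## 4 Complexity analysis

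Let $\zeta\ge9c$ and $0<\varepsilon\le\frac12$. We impose the conditions (23) and (24) of [7]:

$$\frac{\varepsilon^2}{\zeta L'n}\le\Delta_{\min}\le\frac{\varepsilon^2}{9cL'n},\qquad\delta_{\min}\le\frac{\varepsilon}{3L\sqrt{cn}},\qquad\delta_{\max}\ge\frac{2\varepsilon}{3L'\sqrt{cn}}.\tag{6}$$

The constants in $O(\cdot)$ do not depend on $n$, $\varepsilon$ or $T$. They may depend on $F,L,b,c,\zeta$ and on the fixed parameters $Q,\gamma_E,\gamma_\delta,\lambda_0,\Delta_{\max},\delta_{\max}$. In part (b) below they may also depend on $\eta$ and on the bound for $H$.

**4.1 Theorem.** *Assume (A1), (A2) and (6), and let $0<\eta<1$. In each case of Table 1, with probability $\ge1-\eta$, VSBBO returns a point $x$ with $\|g(x)\|_*\le\varepsilon$, using*

*(a) $O(TW)$ function evaluations, if $R\ge\log_2(KM/\eta)$;*

*(b) $O(W)$ function evaluations, if MLS is opportunistic, $H=O(1)$, and $\log_2(2M/\eta)\le R\le2\log_2(2M/\eta)$.*

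*In the convex case, this point also satisfies $f(x)-\widehat f\le r_0\varepsilon$. In the strongly convex case, it satisfies $f(x)-\widehat f\le\varepsilon^2/(2\sigma)$ and $\|x-\widehat x\|\le\varepsilon/\sigma$, where $\widehat x$ is the minimizer.*

Part (a) has the form of the bounds derived in [7], where the factor $T$ is absorbed into the $O$-notation. Part (b) removes this factor. The goal $f(x)-\widehat f\le\varepsilon$ in the two convex cases is reached by rescaling $\varepsilon$.

*Proof.* By (6), each of the three terms of $\varepsilon_K$ is at most $\varepsilon/3$, so $\varepsilon_K\le\varepsilon$. Since $\Delta_K\ge\min(\Delta_{\max},\Delta_{\min}/Q)$, we have the first two of the estimates

$$1/\Delta_K=O(n\varepsilon^{-2}),\qquad K=O(\log(n/\varepsilon)),\qquad\varepsilon_k=O(\sqrt{n\Delta_k})\quad(k<K).\tag{7}$$

The third follows from the bound on $\delta_{\min}$, since $\varepsilon^2\le\zeta L'n\Delta_k$ and $\Delta_k\le\sqrt{\Delta_{\max}\Delta_k}$ for $k<K$.

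In Subsections 4.1–4.3 we verify (2), the additional conclusions, and

$$\sum M_k=O(W),\qquad KM^{5/6}=O(W).\tag{8}$$

Part (a) then follows from Theorem 3.2(i) and (ii), with $\eta/K$ in place of $\eta$, by a union bound over the stages.

For (b), apply Theorem 3.2(i) and (iii) with $\eta/2$ in place of $\eta$. As $(4/3)^R\le(2M/\eta)^{5/6}$, we get $\mathbf E(\mathtt{nf})=O(W)$. By Markov's inequality, $\mathtt{nf}>2\mathbf E(\mathtt{nf})/\eta$ has probability at most $\eta/2$.

### 4.1 The nonconvex case

Here (2) is trivial, and $M_k\le1+F/\Delta_k$. By (7), both $\sum M_k$ and $M$ are $O(K+1/\Delta_K)=O(n\varepsilon^{-2})$. This gives (8).

### 4.2 The convex case

Convexity gives $f(x)-\widehat f\le g(x)^T(x-\widehat x)\le r_0\|g(x)\|_*$. This is (2), and it yields the bound on the function value. By (7), $M_k=O(1+\sqrt{n/\Delta_k})$. Hence both $\sum M_k$ and $M$ are $O(K+\sqrt{n/\Delta_K})=O(n\varepsilon^{-1})$, which gives (8).

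### 4.3 The strongly convex case

The right side of (1) is at least $f(x)-\|g(x)\|_*^2/(2\sigma)$, which gives (2) and the bound on the function value. By (1), $\mathcal L$ is bounded, so a minimizer $\widehat x$ exists. Applying (1) at $\widehat x$ gives $\frac\sigma2\|x-\widehat x\|^2\le f(x)-\widehat f$, and the distance bound follows.

By (7), $M=O(n)$. Since $M_k\le1+F/\Delta_k$, the stages with $\Delta_k\ge1/n$ contribute $O(K+n)$ to $\sum M_k$. By (7), there are $O(\log\varepsilon^{-1})$ other stages, each contributing $O(n)$. Also $Kn^{5/6}=O(n\log\varepsilon^{-1})$. This gives (8) and completes the proof of Theorem 4.1. $\square$

### 4.4 Remarks on the hypotheses

**Coordinate directions.** Table 5 of [7] asks for at least $n$ coordinate directions, and the proof of Theorem 2.10 there treats all steps as having length $\delta$. If both are taken literally, a failed call gives $|s_ig_i|\le\Gamma/2$ for all $i$, and hence $\|g(x_k)\|_*\le\varepsilon_k$ with certainty. By Theorem 3.2(ii), whose proof does not use the bound on $R$, Theorem 4.1(a) then holds for every $R$. In particular it holds under the original condition (22). But now $T\ge n$, so the bound is quadratic in $n$.

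**The constant $c$.** In [7], $c$ is a constant such that $\|g\|_*\|p\|\le2\sqrt{cn}\,|g^Tp|$ holds with probability $\ge\frac12$. The proved bound quoted there is $c<12.5$, and simulations suggest $c\approx4/7$. Proposition 2.1 shows that $c=3$ is admissible.

Any smaller admissible value may also be used in (6). Keep $c=3$ in the definition of $\varepsilon_k$ for counting evaluations. In stage $K$, a random line search from a point with $\|g\|_*>\varepsilon$ fails with probability at most $\frac12$. So (5) applies with $w$ the indicator of $\|g\|_*>\varepsilon$, and gives the same error probability.

## A Appendix: Too few random directions

This appendix is not used in the proof. It explains why condition (22) of [7] was changed. That condition allows $R=O(\log\log\varepsilon^{-1})$ for fixed $n$ and $\eta$. For non-convergence results on direct search with too few random directions, see Huang & Zhang [6].

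**A.1 Proposition.** *Let $n=2$, $s=(1,1)$, $H=0$ and $E<\infty$. Apply VSBBO to $f(\xi_1,\xi_2):=2\sin(\varepsilon\xi_1)$ from $x_0=0$, with parameters satisfying (6) for $L=1$. If $R=o(\log\varepsilon^{-1})$, then the probability that some evaluated point has $\|g\|_*\le\varepsilon$ tends to $0$ as $\varepsilon\to0$.*

*Proof.* Assumptions (A1) and (A2) hold with $L=1$ and $F=2$, and $\|g\|_*>\varepsilon$ whenever $|\xi_1|<\pi/(3\varepsilon)$. In stage $k$, both $\varepsilon$ and $\delta\le\delta_{\min}+\widehat\delta$ are $O(\sqrt{\Delta_k})$, by (6) and (7). Hence, for a constant $\kappa$ independent of $\varepsilon$,

$$|f(x\pm p)-f(x)|\le2\varepsilon\delta\,|u_1|/\|u\|_2\le\kappa\Delta_k\,|u_1|/\|u\|_2.$$

Every line search therefore fails with conditional probability at least $\theta:=\Pr(\kappa|u_1|\le\|u\|_2)>0$. It follows that $\mathbf EN_k\le\theta^{-R}$.

Each line search stays within distance $\gamma_E^E\delta=O(1)$ of its starting point. So the largest distance from $x_0$ to an evaluated point has expectation $O(KR\theta^{-R})=o(\varepsilon^{-1})$. Markov's inequality completes the proof. $\square$

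Thus, for $H=0$ and $E<\infty$, the order $\log\varepsilon^{-1}$ of $R$ in the nonconvex case of Theorem 4.1 cannot be lowered. The example does not decide whether the particular heuristics implemented in [7] make fewer random directions sufficient.
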